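# Changing the Basis of a Discretized Neural Operator: Spectral Norms, Sharp Depth, and a Fourier–Haar Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bound of [1] for neural operators (NOs) has been proposed as a guide to basis design. It depends on the basis only through the product $\Pi$ of the layer norms. We determine how many layers it takes to cancel any reduction of $\Pi$ obtained by changing the basis. We consider NOs discretized on $n$ points, with position-dependent biases, unrestricted width and bounded inputs.

To each orthonormal system we attach a diameter $D$. For ReLU and $0<\varepsilon\le1$, the system needs $\Theta(D^2/\varepsilon)$ additional layers to reproduce every NO in every other basis while multiplying $\Pi$ by at most $1+\varepsilon$. The constants in both directions are absolute. The order of $D^2$ is $n/N$ for $N$ Fourier modes in fixed dimension, $(n/N)^2$ for $N$ Legendre modes on the Gauss grid, and $\log^2 n$ for the complete Haar basis. With the absolute value as activation and $\varepsilon=1$, the depth drops to $\Theta(D)$.

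With four additional ReLU layers, the complete Fourier basis in dimension $d$ matches every basis up to a factor $4^{d+1}$. In contrast, a Haar NO of fixed depth needs $\Pi\ge n^{1-o(1)}$ to represent advection.

## 1 Introduction

A layer of a neural operator combines a pointwise linear map with a kernel that is diagonal in a chosen orthogonal basis. For such models, [1, Theorem 3.1] uses the robustness framework of [2] to bound the generalization gap, with probability $1-\delta$, by

$$
\Pi\,\gamma+C_{\rm loss}\sqrt{\frac{2\mathcal N(\gamma/2)\log2+2\log(1/\delta)}{N_{\rm train}}},\qquad
\Pi=\prod_{l=0}^L\max_i\{\|B_{l,i}+W_l\|_2,\|W_l\|_2\}. \tag{1}
$$

Here $\gamma>0$ is arbitrary, $C_{\rm loss}$ bounds the loss, and $\mathcal N$ is the covering number of the input set. Covering numbers are invariant under orthogonal transformations. Between two NOs that compute the same operator, a better basis can therefore improve (1) only by lowering $\Pi$.

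How large can this improvement be? Universal approximation theorems [3, 4] show that one basis can imitate another, but they do not preserve $\Pi$. On the other hand, Lipschitz constants give the same lower bound for every basis, and parameter counting gives none when the width is unrestricted.

We answer the question in the worst case over targets, for discretized NOs with position-dependent biases and unrestricted width. Every orthonormal system induces a distance on the grid. We show that a ReLU NO with nearly optimal $\Pi$ transports signals diffusively in this distance, so crossing the grid takes about $D^2$ layers. We then show that this is the only obstruction. With that many additional layers, the system reproduces any ReLU network on the grid at almost the same norm. The result covers all grids with positive quadrature weights and all mode cutoffs, including Gram–Schmidt bases on irregular domains.

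## 2 Preliminary

### 2.1 Notation & Problem Definition

**Notation.** The grid $X$ has $n\ge2$ points and positive quadrature weights $w_x$. Replacing $u(x)$ by $\sqrt{w_x}\,u(x)$ makes the inner product Euclidean, and we do so throughout. This leaves ReLU and $|\cdot|$ unchanged. Other activations become site-dependent but keep their monotonicity and Lipschitz constant, which is all that our lower bounds use.

The coordinate vectors are $e_x$. A state with $h$ channels is a matrix $v\in\mathbb R^{n\times h}$ with the Frobenius norm. For linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm.

**Model.** Let $\Phi=\{\phi_1,\dots,\phi_N\}\subset\mathbb R^n$ be orthonormal, with $1\le N\le n$. Put $P_i=\phi_i\phi_i^\top$ and $P_0=I-\sum_{i\ge1}P_i$. A *$\Phi$-layer* and its norm factor are

$$
Tv=\sum_{i=0}^NP_i\,v\,A_i^\top,\qquad \nu(T)=\max_i\|A_i\|\ \ge\ \|T\|.
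$$

This is the layer of [1], with $A_0=W$ and $A_i=B_i+W$. A *$\Phi$-NO of depth $L$* is

$$
u_1=T_0f+c_0,\qquad u_{l+1}=T_l\,\sigma(u_l)+c_l\quad(1\le l\le L),\qquad \mathcal G(f)=u_{L+1},
$$

and $\Pi=\prod_l\nu(T_l)$. The channel counts are arbitrary. A *dense network* has the same form with arbitrary linear maps $T_l$, and $\Pi=\prod_l\|T_l\|$. An NO in any basis on $X$ is a dense network with no larger $\Pi$.

**Biases.** The fields $c_l$ may depend on position, as in [3], and they do not affect $\Pi$. The layers of [1] have none, and our lower bounds include that case. In the upper bounds, biases can be replaced by fixed positional input channels at an arbitrarily small cost in $\Pi$ (Appendix A.1).

**Problem Definition.** Let $\sigma$ be ReLU or $|\cdot|$, and let $0<\varepsilon\le1$. Define $L^\sigma_\varepsilon(\Phi)$ as the least $\ell$ with the following property. For every dense network with activation $\sigma$, depth $L'$ and product $\Pi'$, and every bounded input set, some $\Phi$-NO with activation $\sigma$ agrees with it on that set and has

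$$
\text{depth}\le L'+\ell,\qquad \Pi\le(1+\varepsilon)\Pi'.
$$

### 2.2 Understanding a Basis as a Geometry

Let $\mathfrak B$ be the space of symmetric matrices that have every $\phi_i$ as an eigenvector. We identify a function $a:X\to\mathbb R$ with a diagonal matrix and define

$$
\operatorname{dist}(x,y)=\sup\{a(y)-a(x):\ \|a-b\|\le1\text{ for some }b\in\mathfrak B\},\qquad D=\max_{x,y}\operatorname{dist}(x,y). \tag{2}
$$

Each distance is the value of a semidefinite program. Matrices in $\mathfrak B$ commute with the layers, while diagonal matrices commute with the linearized activations. Two points are thus far apart when they are separated by a quantity that both operations nearly conserve. Taking $b=0$ gives $\operatorname{dist}(x,y)\ge2$ for $x\ne y$. We allow $D=\infty$.

## 3 Theory

This section states the results, and Appendix A proves them.

### 3.1 Lower Bound on the Norm Product

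**Theorem 3.1.** *(Diffusive transport) Let $\sigma$ be nondecreasing and 1-Lipschitz, let $L\ge1$, and let $0\le\tau<1/2$. Consider $\Phi$-NOs $\mathcal G$ of depth at most $L$ and any width, with one input and one output channel.*

*(a) If $x\ne y$, $\|\mathcal G(0)\|\le\tau$ and $\|\mathcal G(e_x)-e_y\|\le\tau$, then*

$$
\Pi\ge(1-2\tau)\sqrt{1+\frac{(\operatorname{dist}(x,y)-2)^2}{16L}}.
$$

*(b) There are a reflection $R=I-2\psi\psi^\top$ and a unit vector $f$, depending only on $\Phi$, such that every $\mathcal G$ within $\tau$ of $R$ at the inputs $0$ and $f$ satisfies*

$$
\Pi\ge(1-2\tau)\sqrt{1+\frac{D^2}{36L}}.
$$

The reflection $R$ is a single layer in another system. It uses the one mode $\psi$ with $W=1$ and $B=-2$, so its own norm product is 1.

### 3.2 Sharp Depth for a Change of Basis

Our main result shows that this obstruction is the only one, for every system.

**Theorem 3.2.** *(Depth needed to change basis) For every grid, every orthonormal system $\Phi$ and every $0<\varepsilon\le1$,*

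$$
\frac{D^2}{108\,\varepsilon}\ \le\ L_\varepsilon^{\rm ReLU}(\Phi)\ \le\ \frac{20000\,D^2}{\varepsilon}.
$$

*The lower bound already holds when the targets are restricted to one-mode linear NOs in other systems.*

The square is a consequence of the monotonicity of the activation.

**Theorem 3.3.** *(Absolute value activation) Under the same assumptions,*

$$
D/8\ \le\ L_\varepsilon^{|\cdot|}(\Phi)\ \le\ 60D/\varepsilon.
$$

### 3.3 Fixed Depth

We have not optimized the constants above. For the complete Fourier basis, a few layers are enough.

**Theorem 3.4.** *(Fourier versus Haar)*

*(a) Let $\Phi$ be the complete real tensor-product Fourier basis on a uniform grid in dimension $d$. On any bounded input set, a dense ReLU network with depth $L'$ and product $\Pi'$ agrees with a ReLU $\Phi$-NO of depth $L'+4$ and $\Pi\le4^{d+1}\Pi'$.*

*(b) Let $\Phi$ be the complete Haar basis on $n=2^s$ equally weighted points, and let $\sigma$ be nondecreasing and 1-Lipschitz. Suppose a $\Phi$-NO of depth $L$ and any width is within $\tau<1/2$ of a nontrivial cyclic shift on the unit ball. Then*

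$$
\Pi\ge\frac{(1-2\tau)\,n}{2\,(2\log_2n)^L}.
$$

*Conversely, the conclusion of (a) holds for this basis with depth $L'+2$ and $\Pi\le4n\Pi'$.*

## 4 Implication and Application of the Theory

**Limit on Basis Design.** On a uniform grid, no basis improves the factor $\Pi$ in (1) by more than $4^{d+1}$ over a wide, complete Fourier NO with four more layers. This holds even for a basis tailored to the target. In the other direction, replacing Haar by Fourier improves $\Pi$ by $n^{1-o(1)}$ at any fixed depth $L\ge4$. The target that shows this is the cyclic shift, which solves the periodic advection equation considered in [1, Section 6.4].

**Number of Modes.** It is observed in [1] that adding modes need not increase (1). Theorem 3.1 shows that removing them can force an increase. By Proposition 6.1(a), any system with $N\ll n$ modes needs at least of order $n/N$ ReLU layers to represent a nontrivial cyclic shift with $\Pi\le2$.

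**Irregular Domains.** The diameter can be computed from the sampled basis before any training, so it gives a criterion for comparing Gram–Schmidt systems. Proposition 6.1 shows that it is small if the retained modes have enough mass at every point and each overlaps the first mode.

## 5 Related Work

**Theory of Neural Operators.** Norm-based generalization bounds are given in [1, 5]. Universality is proved in [3] for Fourier NOs and in [4] for a single averaging mode. Those proofs move information about the input into the channels. We borrow that plan, and our task is to carry it out almost isometrically at the least possible depth.

**Structured and Lipschitz Networks.** Matrices factor into diagonal and circulant matrices [6]. Rank arguments bound the depth of diagonal-plus-low-rank networks of fixed width [7]. For dense networks with unit spectral norms, [8] shows that ReLU obstructs exact preservation of gradient norms, and [9] gives depth bounds. We know of no earlier depth–norm characterization for general orthonormal systems.

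**Quantum Query Complexity.** Our methods come largely from this area. The closest result is due to Lin and Lin [10]. They show that the "bomb" query complexity of a function is $\Theta(Q^2/\varepsilon)$, where $Q$ is its quantum query complexity. Their oracle is a projection, as is a linearized ReLU, and our lower bound is an adversary argument in the same spirit. We also use Gram matrices as in [11], the Zeno rotation of [12], and the catalyst idea of Belovs and Yolcu [13], whose algorithm is the model for Theorem 3.3. Definition (2) is modelled on Connes' distance [14].

Those results do not address exact simulation of networks. Moreover, the direct estimate for a fixed catalyst followed by Zeno simulation gives depth of order $D^2/\varepsilon^3$. We obtain the sharp order by constructing a state that catalyzes its own growth (Lemma A.8).

## 6 Examples

In place of experiments, we estimate the diameter for the three families of bases discussed in [1]. Put

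$$
p_x=\sum_{i=1}^N\phi_i(x)^2,\qquad p=\min_xp_x\le\frac Nn,\qquad \omega=\min_i\sum_x\min\{\phi_i(x)^2,\phi_1(x)^2\}.
$$

**Proposition 6.1.** *(a) For all $y\ne x$, $\operatorname{dist}(x,y)\ge1/(2\sqrt{p_x})$. In particular, $D\ge\frac12\sqrt{n/N}$.*

*(b) $D\le2/\sqrt p+4/\sqrt\omega$.*

*(c) The following orders hold. The constants are absolute, except that they depend on $d$ in the first row.*

| System | Grid | $D$ | $L_\varepsilon^{\rm ReLU}$ |
|---|---|---|---|
| Fourier, all $N$ modes below a frequency cutoff on each axis | uniform, dimension $d$ | $\sqrt{n/N}$ | $n/(N\varepsilon)$ |
| Legendre, degrees below $N$ | Gauss–Legendre | $n/N$ | $n^2/(N^2\varepsilon)$ |
| Haar, complete | uniform, $n=2^s$ | $\log n$ | $(\log n)^2/\varepsilon$ |

Thus Fourier modes minimize $L_\varepsilon^{\rm ReLU}$ among all systems of the same size, up to a factor depending on $d$.

## 7 Conclusion

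For wide discretized NOs, one geometric quantity determines the depth at which a basis matches all others in the bound (1). These results concern representation and the value of that bound. They do not address training, parameter efficiency or the actual generalization error. The lower bounds use inputs that may vary at the scale of the grid, so smoother input classes may allow smaller depths.

## A Proof of Theory

### A.1 Reduction to Linear Circuits

A *mask* multiplies a state entrywise by a 0/1 matrix. A *circuit of depth $L$* is a linear map

$$
J=T_LM_LT_{L-1}\cdots M_1T_0,
$$

where the $M_l$ are masks and the $T_l$ are $\Phi$-layers with $\nu(T_l)\le1$. It is *scalar* if it has one input and one output channel.

Products of layers are layers, and $\nu$ is submultiplicative, so depths add under composition. Identity masks increase the depth as needed. Circuits of a given depth are closed under transposition, multiplication by numbers in $[-1,1]$, and parallel action on disjoint groups of channels.

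**Lemma A.1.** *(a) On any bounded set, a circuit agrees with a ReLU $\Phi$-NO that has the same layers.*

*(b) Let $\mathcal G$ be a $\Phi$-NO of depth at most $L$ with nondecreasing 1-Lipschitz activation. For all $f,g$, some circuit $J$ of depth $L$ satisfies $\langle g,\mathcal G(f)-\mathcal G(0)\rangle\le\Pi\,\langle g,Jf\rangle$.*

*Proof.* (a) For $|z|\le C$ and $m\in\{0,1\}$, we have $mz=\mathrm{ReLU}(z+C(2m-1))-Cm$. The constants are absorbed into the biases.

(b) The case $\Pi=0$ is trivial. Otherwise, taking difference quotients of the activation gives $\mathcal G(f)-\mathcal G(0)=T_L\Sigma_L\cdots\Sigma_1T_0f$, where each $\Sigma_l$ multiplies entrywise by numbers in $[0,1]$. The pairing with $g$ is affine in each of these numbers separately, so its maximum is attained at masks. Now divide each $T_l$ by $\nu(T_l)$. ∎

**Removing the Biases.** Suppose $\Pi>0$ and $\sigma$ is ReLU or $|\cdot|$. Append to the input the positive and negative parts of all the $c_l$, multiplied by $t>0$. The activation leaves these channels unchanged. Layer $l$ carries them forward with weight $\nu(T_l)I$ and adds $c_l$ to the main channels with weights $O(1/t)$. The new product tends to $\Pi$ as $t\to\infty$. Fixed channels do not change the covering numbers of the input set.

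### A.2 Proof of Theorem 3.1

Let $J$ be a scalar circuit of depth $L$, and let $f,g$ be unit vectors with $\alpha=\langle g,Jf\rangle>0$. Put $s=\sqrt{1-\alpha^2}$ and $M_l^\perp=I-M_l$. Write $J=J_{>l}M_lJ_{<l}$, and set $v_l=J_{<l}f$ and $z_l=J_{>l}^\top g$.

Layers do not increase norms, and mask $l$ removes $\|M_l^\perp v_l\|^2$ from the squared norm. Since $\|Jf\|\ge\alpha$, these losses sum to at most $s^2$. The same applies to $J^\top$. By Cauchy–Schwarz,

$$
\sum_l\|M_l^\perp v_l\|\le s\sqrt L,\qquad \sum_l\|M_l^\perp z_l\|\le s\sqrt L. \tag{3}
$$

**(a)** Take $f=e_x$ and $g=e_y$. Let $a=b+r$ be diagonal, with $b\in\mathfrak B$ and $\|r\|\le1$. These matrices act on states from the left. We have

$$
(a(y)-a(x))\,\alpha=\langle e_y,[r,J]e_x\rangle+\langle e_y,[b,J]e_x\rangle .
$$

Both $\|Je_x\|$ and $\|J^\top e_y\|$ are at most $1\le\alpha+s$, so the first term is at most $2(\alpha+s)$.

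Since $b$ commutes with layers and $a$ commutes with masks,

$$
[b,J]=\sum_lJ_{>l}[b,M_l]J_{<l},\qquad [b,M_l]=-[r,M_l]=M_l\,r\,M_l^\perp-M_l^\perp r\,M_l .
$$

By (3), the second term is at most $2s\sqrt L$. Taking the supremum over $a$ gives $(\operatorname{dist}(x,y)-2)\alpha\le4s\sqrt L$. Hence

$$
\alpha^{-2}=1+\frac{s^2}{\alpha^2}\ge1+\frac{(\operatorname{dist}(x,y)-2)^2}{16L}.
$$

Lemma A.1(b) supplies a circuit with $\Pi\alpha\ge1-2\tau$, which proves (a).

**(b)** For orthonormal $f,g$, the reflection with $\psi=(f-g)/\sqrt2$ exchanges $f$ and $g$.

If $D\ge6$, take $f=e_x$ and $g=e_y$ with $\operatorname{dist}(x,y)=D$. Then apply (a) and use $(D-2)/4\ge D/6$.

If $D<6$, take $f=\phi_1$ and any unit vector $g\perp\phi_1$. The scalar layer $T=T_L\cdots T_0$ has $\phi_1$ as an eigenvector, so $\langle g,Tf\rangle=0$. Telescoping gives

$$
Tf-Jf=\sum_lT_L\cdots T_l\,M_l^\perp v_l .
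$$

By (3), $\alpha\le s\sqrt L$. Thus $\alpha^{-2}\ge1+1/L\ge1+D^2/(36L)$, and Lemma A.1(b) finishes the proof. ∎

### A.3 From Transport to Emulation

We say that $\Phi$ *emulates at cost $(\ell,\Lambda)$* if the property defining $L^\sigma_\varepsilon$ holds with $\ell$ additional layers and the factor $\Lambda$ in place of $1+\varepsilon$. The activation is ReLU unless stated otherwise.

**Lemma A.2.** *Let $\psi\in\mathbb R^n$ be a nonnegative unit vector and let $\mu>0$. If a circuit $\mathcal E$ of depth $k$ maps every $f\in\mathbb R^n$ to the $n$-channel state $\mu\psi f^\top$, then $\Phi$ emulates at cost $(2k,\mu^{-2})$.*

*Proof.* Write the dense network on flattened states, with matrices $V_l$ and bias vectors $c'_l$. Applying $\mathcal E$ to each input channel produces $\mu\psi z^\top$, where $z$ is the flattened input.

The layer with all $A_i=V_l$ and bias $\mu\psi c_l'^\top$ replaces $z$ by $V_lz+c'_l$. Positive homogeneity gives $\sigma(\mu\psi z^\top)=\mu\psi\,\sigma(z)^\top$. We can therefore run the dense network in the channels, with the same depth and norms.

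Finally, $\mathcal E^\top(\psi z^\top)=\mu z$ for $z\in\mathbb R^n$. Applying $\mu^{-2}\mathcal E^\top$ to each group of $n$ channels recovers the output. Realize the two circuits by Lemma A.1(a) and merge adjacent affine layers. ∎

Fix a power of two $q$ with $n<q\le2n$. Let $H\in\{\pm1\}^{n\times q}$ consist of $n$ nonconstant rows of the Sylvester–Hadamard matrix, so that

$$
HH^\top=qI,\qquad H\mathbf 1=0. \tag{4}
$$

Put $X_j=\{x:H_{xj}=1\}$.

**Lemma A.3.** *For $m\ge2$, a circuit of depth $m-1$ maps $e_x$ to $\beta_me_xe_x^\top$ for all $x$, where $\beta_m=\frac12(1+\cos^m(\pi/m))$. We have $\beta_2=\frac12$ and $\beta_m\ge1-\frac{5}{2m}$.*

*Proof.* Embed a scalar signal in the first of two channels. Rotate the channels $m$ times by the angle $\pi/m$. Between consecutive rotations, erase the second channel outside $X_j$. Then output minus the first channel. This circuit multiplies the signal by $1$ on $X_j$ and by $-\cos^m(\pi/m)$ elsewhere. Its multiplier at $x$ is therefore $1-\beta_m+\beta_mH_{xj}$.

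Copy the input into $q$ channels with weights $q^{-1/2}$, and apply the $j$th such circuit to channel $j$. Then apply the channel matrix $q^{-1/2}H$, which has norm 1. By (4), the result is as claimed. The estimate follows from $\cos^m(\pi/m)\ge1-\pi^2/(2m)$. ∎

**Lemma A.4.** *Fix $o\in X$. Suppose each $x$ has a scalar circuit $J_x$ of depth $k$ with $\langle e_o,J_xe_x\rangle\ge\alpha>0$. Then for every $m\ge2$, $\Phi$ emulates at cost $\big(2(m+k),(\alpha\beta_m)^{-2}\big)$.*

*Proof.* Scale each $J_x$ down so that equality holds. Apply Lemma A.3, then apply $J_x$ in channel $x$, and then mask out every site except $o$. This circuit has depth $m+k$ and maps $f$ to $\alpha\beta_me_of^\top$. Lemma A.2 applies. ∎

### A.4 Proof of Theorem 3.2

**Lower Bound.** The linear part of a scalar NO of depth zero has $\phi_1$ as an eigenvector. Such NOs cannot represent every reflection, so $\ell=L_\varepsilon^{\rm ReLU}\ge1$. Theorem 3.1(b) then gives $D^2/(36\ell)\le(1+\varepsilon)^2-1\le3\varepsilon$.

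**Upper Bound.** Assume $D<\infty$. We track a state $v$ through its Gram matrix $vv^\top$. Let $\operatorname{diag}Y$ denote the diagonal part of $Y$, and put

$$
\rho_x=e_xe_x^\top,\qquad Y^\circ=Y-\operatorname{diag}Y,\qquad E(Y)=\sum_{i=0}^NP_iYP_i .
$$

On symmetric matrices, $E$ is the orthogonal projection onto $\mathfrak B$. A *density* is a positive semidefinite matrix of trace 1. Write $\rho\to_m\rho'$ if a circuit of depth $m$ maps some state with Gram matrix $\rho$ to some state with Gram matrix $\rho'$.

**Lemma A.5.** *(a) If $E(vv^\top)=E(v'v'^\top)$, then a circuit of depth zero maps $v$ to $v'$.*

*(b) For $Y\succeq0$ and $\eta\in\mathbb R$,*

$$
(1+\eta^2)(Y+\operatorname{diag}Y)+2\eta Y^\circ\ \to_1\ Y+\operatorname{diag}Y.
$$

*Proof.* (a) For each $i$, the rows of $P_iv$ and of $P_iv'$ have the same pairwise inner products. Hence $P_iv'=P_ivA_i^\top$ for a partial isometry $A_i$. These matrices define the layer.

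(b) Write $Y=uu^\top$. Form a state with $q$ groups of channels, where group $j$ is obtained by multiplying row $x$ of $u$ by

$$
q^{-1/2}\big[(1+\eta)+(1-\eta)H_{xj}\big].
$$

By (4), its Gram matrix is $(1+\eta)^2Y+(1-\eta)^2\operatorname{diag}Y$, which equals the left side. The bracket is $2$ on $X_j$ and $2\eta$ elsewhere. Erasing group $j$ outside $X_j$ therefore gives the same state with $\eta=0$. ∎

By (a), a relation $\rho\to_m\rho'$ holds for *all* states with these Gram matrices. Relations can thus be chained, with depths adding. They can also be multiplied by nonnegative numbers. Two relations can be added by using disjoint channels, and the sum has the larger of the two depths.

The next lemma shows that a small auxiliary input can be omitted.

**Lemma A.6.** *Suppose $\rho_x+C\to_m\xi\xi^\top$, where $C\succeq0$ and $\|\xi\|=1$. Then a circuit $J_x$ of depth $m$ with one input channel satisfies $\langle\xi,J_xe_x\rangle\ge1-2\operatorname{tr}C$.*

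*Proof.* Write $C=cc^\top$, and choose a circuit with $J[e_x,c]=\xi$. Define $J_xf=J[f,0]$ and $\alpha=\langle\xi,J_xe_x\rangle$. The state $J^\top\xi$ has norm at most 1, and its component along $[e_x,0]$ is $\alpha$. Therefore

$$
1=\langle J^\top\xi,[e_x,c]\rangle\le\alpha+\sqrt{(1-\alpha^2)\operatorname{tr}C}.
$$

It follows that $1-\alpha\le(1+\alpha)\operatorname{tr}C\le2\operatorname{tr}C$. ∎

**Lemma A.7.** *For any densities $S,S'$, there is a symmetric matrix $Z$ with $E(Z)=0$, $\operatorname{diag}Z=\operatorname{diag}(S-S')$ and $\|Z\|_1\le D$.*

*Proof.* For diagonal $a$ and $b\in\mathfrak B$, definition (2) and homogeneity give

$$
|\operatorname{tr}(a(S-S'))|\le\max a-\min a\le D\,\|a-b\| .
$$

Hence $a-b\mapsto\operatorname{tr}(a(S-S'))$ is a well-defined linear functional of norm at most $D$. By Hahn–Banach, it extends to all symmetric matrices as $Y\mapsto\operatorname{tr}(ZY)$, with $\|Z\|_1\le D$. Its values on $\mathfrak B$ and on diagonal matrices give the two identities. ∎

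The following lemma is the main step. It produces a state that absorbs mass $t$ from either of two given sites, in one layer, at a cost quadratic in $t$.

**Lemma A.8.** *Let $x,y\in X$ and $\Delta=5D$. There is a density $K$ such that, for $u\in\{x,y\}$ and $0\le t\le1$,*

$$
(1-t+\Delta^2t^2)K+t\rho_u\ \to_1\ K. \tag{5}
$$

*Proof.* Start with any density $S_0$. Given $S_k$, let $Z_{u,k}$ be the matrix supplied by Lemma A.7 for the pair $(S_k,\rho_u)$. Choose a density

$$
S_{k+1}\succeq\frac{|Z_{x,k}|+|Z_{y,k}|}{2D},
$$

where $|Z|=(Z^2)^{1/2}$. This is possible because the right side has trace at most 1. Define

$$
S=\sum_{k\ge0}2^{-k-1}S_k,\qquad Z_u=\sum_{k\ge0}2^{-k-1}Z_{u,k}.
$$

Then $S$ is a density, $E(Z_u)=0$ and $\operatorname{diag}Z_u=\operatorname{diag}S-\rho_u$. Moreover,

$$
\pm Z_u\preceq2D\sum_{k\ge0}2^{-k-1}S_{k+1}\preceq4DS .
$$

Set $K=\frac12(S+\operatorname{diag}S)$ and $F=\frac12S-Z_u$. Then $\pm F\preceq\Delta S$, and

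$$
K-\rho_u=\tfrac12S^\circ+\operatorname{diag}Z_u=F^\circ+Z_u. \tag{6}
$$

The matrices $Y_\pm=\frac14(S\mp F/\Delta)$ are positive semidefinite. Their sum is $S/2$, and $Y_+-Y_-=-F/(2\Delta)$. Apply Lemma A.5(b) to $Y_\pm$ with $\eta=\pm\Delta t$ and add the two relations. This gives

$$
(1+\Delta^2t^2)K-tF^\circ\ \to_1\ K. \tag{7}
$$

The left sides of (5) and (7) are both positive semidefinite. By (6), they differ by $tZ_u$, which $E$ annihilates. Lemma A.5(a) converts the first into the second at depth zero. ∎

We now complete the proof. For $0\le l\le m$, put $\pi_l=l^2/m^2$. For $l\ge1$, apply (5) with $t_l=(\pi_l-\pi_{l-1})/\pi_l\le2/l$ and multiply by $\pi_l$:

$$
(\pi_{l-1}+\kappa_l)K+(\pi_l-\pi_{l-1})\rho_u\ \to_1\ \pi_lK,\qquad \kappa_l=\Delta^2t_l^2\pi_l\le\frac{4\Delta^2}{m^2}.
$$

Chain these relations for $l=1,\dots,m$, carrying the unused terms along. We obtain

$$
\rho_u+\kappa K\to_mK,\qquad \kappa=\sum_l\kappa_l\le\frac{100D^2}{m}.
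$$

Take $m=\lceil3204D^2/\varepsilon\rceil$, so that $\kappa<1/2$, and write $K=\xi\xi^\top$. Lemma A.6 gives states $J_xe_x$ and $J_ye_y$ of norm at most 1, each with component at least $1-2\kappa$ along $\xi$. Hence

$$
\langle e_y,J_y^\top J_xe_x\rangle\ge2(1-2\kappa)^2-1\ge1-\frac{800D^2}{m}=:\alpha .
$$

The scalar circuit $J_y^\top J_x$ has depth $2m$, and $x,y$ were arbitrary. By Lemma A.4, $\Phi$ emulates at cost $(6m,(\alpha\beta_m)^{-2})$. Since $D\ge2$,

$$
\alpha\beta_m\ge1-\frac{801D^2}{m}\ge1-\frac\varepsilon4 .
$$

Finally, $(1-\varepsilon/4)^{-2}\le1+\varepsilon$ and $6m\le20000D^2/\varepsilon$. ∎

### A.5 Proof of Theorem 3.3

In the definition of a circuit, replace masks by entrywise multiplications by $\pm1$. Lemma A.1(a) then holds for $|\cdot|$, because $\pm z=|z\pm C|-C$ when $|z|\le C$. Lemma A.1(b) holds because difference quotients now lie in $[-1,1]$.

A mask $M$ is itself such a circuit of depth one. Send $v$ to $[v,v]/\sqrt2$, apply the signs $2M-I$ to the second copy, and add the copies with weights $1/\sqrt2$. Consequently, Lemmas A.2–A.7 remain valid for this activation.

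**Lower Bound.** For $a$ as in (2), each normalized layer has $\|[a,T_l]\|\le2$, and $a$ commutes with the signs. Thus

$$
\operatorname{dist}(x,y)\,\langle e_y,Je_x\rangle\le2(L+1).
$$

Take $x,y$ at distance $D$. Representing the reflection that exchanges $e_x$ and $e_y$ with $\Pi\le2$ forces $\ell+1\ge D/4$. As before, $\ell\ge1$, so $\ell\ge D/8$.

**Upper Bound.** Assume $D<\infty$. Given $Y=uu^\top$, take $q$ copies of $q^{-1/2}u$ and multiply row $x$ of copy $j$ by $H_{xj}$. This operation is its own inverse. By (4), we get both $Y\to_1\operatorname{diag}Y$ and $\operatorname{diag}Y\to_1Y$.

Apply Lemma A.7 to $(\rho_y,\rho_x)$, and split $Z=Z_+-Z_-$ into its positive and negative parts. Then $E(Z_+)=E(Z_-)$ and $\operatorname{tr}Z_-\le D/2$. Therefore

$$
Z_-+\rho_x\ \to_0\ Z_++\rho_x\ \to_1\ \operatorname{diag}(Z_++\rho_x)=\operatorname{diag}(Z_-+\rho_y)\ \to_1\ Z_-+\rho_y .
$$

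Divide by $m$, repeat $m$ times, and discard the auxiliary channels. This gives $\rho_x+Z_-/m\to_{2m}\rho_y$. Lemma A.6 yields a scalar circuit of depth $2m$ with $\langle e_y,Je_x\rangle\ge\alpha:=1-D/m$.

For $m=\lceil9D/\varepsilon\rceil$, we have $\alpha\beta_m\ge1-9D/(4m)\ge1-\varepsilon/4$. Lemma A.4 gives the result with $6m\le60D/\varepsilon$ additional layers. ∎

### A.6 Proof of Theorem 3.4

**(a)** The scalar layer with $A_i=\operatorname{sign}(\phi_i(0)\phi_i(x))$ satisfies

$$
\langle e_0,Te_x\rangle=\sum_i|\phi_i(0)\phi_i(x)|.
$$

On a one-dimensional grid of $s$ points, this sum equals

$$
\frac1s\sum_{k=0}^{s-1}\Big|\cos\frac{2\pi kx}{s}\Big|\ \ge\ \frac1s\sum_{k=0}^{s-1}\cos^2\frac{2\pi kx}{s}\ \ge\ \frac12 .
$$

In dimension $d$ the sum factorizes, so it is at least $2^{-d}$. Apply Lemma A.4 with $k=0$, $m=2$ and $\alpha=2^{-d}$.

**(b)** A nontrivial shift sends some $x$ in the left half of the grid to some $y$ in the right half. Let $I_j$ be the dyadic interval of length $2^j$ containing $x$. Partition the left half into the shells

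$$
U_0=\{x\},\qquad U_j=I_j\setminus I_{j-1}\quad(1\le j<s).
$$

Partition the right half in the same way around $y$. Give a shell $U$ the weight $\chi(U)=\sqrt{2|U|/n}$ on the left and $\chi(U)=\sqrt{n/(2|U|)}$ on the right. We claim that every layer with $\nu(T)\le1$ satisfies

$$
\|1_{U'}T1_U\|\le\chi(U)/\chi(U'). \tag{8}
$$

This is clear for $U=U'$. Otherwise, since the basis is complete, the norm is at most $\sum_i\|1_U\phi_i\|\,\|1_{U'}\phi_i\|$. There are two cases.

- For shells $U_j,U_k$ on the same side with $j<k$, only the constant and the wavelets on $I_k,\dots,I_s$ contribute. The sum is $2^{1-k}\sqrt{|U_j||U_k|}=\sqrt{|U_j|/|U_k|}$.
- For shells on opposite sides, only the constant and the coarsest wavelet contribute. The sum is $2\sqrt{|U||U'|}/n$.

In both cases the sum is the smaller weight divided by the larger, which proves (8).

Insert the partition into $2s$ shells at each of the $L$ masks of a circuit. This expresses $\langle e_y,Je_x\rangle$ as a sum of $(2s)^L$ terms. By (8), each term is at most $\chi(\{x\})/\chi(\{y\})=2/n$. Lemma A.1(b) gives the lower bound.

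For the converse, let $\phi_1=n^{-1/2}\mathbf 1$. Apply Lemma A.3 with $m=2$, followed by $P_1$ in every channel. This circuit has depth one and maps $f$ to $\phi_1f^\top/(2\sqrt n)$. Lemma A.2 gives the cost $(2,4n)$. ∎

### A.7 Proof of Proposition 6.1

**(a)** Take $a=-\rho_x$ and $b=P_0aP_0\in\mathfrak B$. Since $\|e_x-P_0e_x\|=\sqrt{p_x}$, we have $\|a-b\|\le2\sqrt{p_x}$. Also $a(y)-a(x)=1$, and rescaling gives the claim.

**(b)** Suppose $\|a-b\|\le1$ and $b\phi_i=\lambda_i\phi_i$. Then $\langle\phi_i,(a-b)e_x\rangle=(a(x)-\lambda_i)\phi_i(x)$, so

$$
\sum_i(a(x)-\lambda_i)^2\phi_i(x)^2\le1,\qquad \sum_x(a(x)-\lambda_i)^2\phi_i(x)^2\le1. \tag{9}
$$

The first inequality shows that each $a(x)$ is within $p^{-1/2}$ of some $\lambda_i$. The second, together with the triangle inequality in a weighted $\ell^2$ space, gives

$$
|\lambda_i-\lambda_j|\Big(\sum_x\min\{\phi_i(x)^2,\phi_j(x)^2\}\Big)^{1/2}\le2. \tag{10}
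$$

Hence $|a(x)-\lambda_1|\le p^{-1/2}+2\omega^{-1/2}$ for every $x$, which proves (b).

**(c)** In each case $\phi_1$ is the constant mode. The last column of the table follows from Theorem 3.2.

*Fourier.* We have $p_x=N/n$ and $\phi_i(x)^2\le2^d/n$. Thus $\omega\ge2^{-d}$, and (a) and (b) apply.

*Legendre.* Let $Q_k$ be the orthonormal Legendre polynomials, and put $C_N=(\sum_{k<N}Q_k^2)^{-1}$. The Gauss nodes $\cos\theta_j$ have weights $w_j=C_n(\cos\theta_j)$. We use three classical estimates with absolute constants, from [15, Theorems 7.3.3 and 6.21.2] and [16, Section 6.3]:

$$
\sin\theta\;Q_k(\cos\theta)^2\le1,\qquad \sin\theta_j\asymp\frac{\min(j,n+1-j)}n,\qquad C_N(\cos\theta)\asymp\frac{\sin\theta}N+\frac1{N^2}.
$$

They give $w_j\asymp\sin\theta_j/n$ and

$$
p=\min_j\frac{w_j}{C_N(\cos\theta_j)}\asymp\min_j\ \frac Nn\cdot\frac{\sin\theta_j}{\sin\theta_j+1/N}\asymp\frac{N^2}{n^2}.
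$$

They also give $\phi_i(j)^2=w_jQ_{i-1}(\cos\theta_j)^2\le C/n$ for an absolute constant $C$. The nodes with $\min(j,n+1-j)\le n/(4C)$ therefore carry at most half the mass of $\phi_i^2$. At all other nodes, $\phi_1(j)^2=w_j/2\gtrsim1/n$. Hence $\omega\gtrsim1$, and (a) and (b) give $D\asymp n/N$.

*Haar.* By (9), $a(x)$ is within $\sqrt2$ of the eigenvalue of the finest wavelet whose support contains $x$. For a wavelet and its parent, the sum in (10) equals $1/2$, so their eigenvalues differ by at most $2\sqrt2$. Following the chain to the coarsest wavelet gives $D\le2\sqrt2(2s-1)<6s$.

For the lower bound, let $I_j=\{0,\dots,2^j-1\}$ and $u_j=2^{-j/2}1_{I_j}$. Take $a=\sum_{j=0}^{s-1}1_{I_j}$, so that $a(0)-a(n-1)=s$. Multiplication by $1_{I_j}$ equals $u_ju_j^\top$ plus the projection onto the wavelets supported in $I_j$. Thus $a-b=\sum_ju_ju_j^\top$ for some $b\in\mathfrak B$. The Gram matrix $\langle u_j,u_k\rangle=2^{-|j-k|/2}$ has row sums below 6. Hence $\|a-b\|\le6$ and $D\ge s/6$. ∎
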